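\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\diag}{\operatorname{diag}}

\title{An Adaptive Parallel Newton Method Whose Cost Is\\ the Total Sensitivity of the Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how much work an adaptive matrix-free method needs for a Newton step of a long-horizon optimal control problem. Let $\ell_k$ be the total sensitivity of the step to a perturbation at stage $k$, and let $K\ge\max_k\ell_k$. We give a deterministic method that solves the KKT system to stagewise relative accuracy $\eps$ with $O(\sum_k\ell_k\cdot\log^2K\log(K/\eps))$ products with single-stage Hessians and Jacobians, in $O(K\log K\log(K/\eps))$ rounds of nearest-neighbor communication. The method is not told the $\ell_k$: each stage sets its own effort from its own residual. The KKT matrix need only be bounded and invertible. We prove that on suitable convex problems every randomized algorithm needs $\Omega(\ell_k\log(1/\eps))$ products at stage $k$, even if it knows the $\ell_k$. The resulting inexact Newton method converges stagewise, with constants that depend on the horizon only through the sensitivities. The analysis applies to any invertible matrix $M$ with boundedly many nonzeros per row and column. It gives a deterministic solver with running time $\tilde O(\|M\|\,\|M^{-1}\|_{\infty\to1})$, which is never worse than the standard Krylov bound up to logarithms and can be smaller by nearly a factor of the dimension.
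\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the equality-constrained optimal control problem (OCP)
\begin{equation}\label{eq:ocp}
\min_{\{x_k\},\{u_k\}}\ \sum_{k=0}^{N-1}g_k(x_k,u_k)+g_N(x_N)
\quad\text{s.t.}\quad x_{k+1}=f_k(x_k,u_k),\quad x_0=\bar x_0,
\end{equation}
with states $x_k\in\mathbb R^{n_x}$, controls $u_k\in\mathbb R^{n_u}$, and smooth, possibly nonconvex data. Our interest is in problems where both the horizon $N$ and the state dimension are large, as in the control of discretized PDEs. Newton steps must then be computed iteratively and in parallel.

Overlapping temporal decomposition (OTD) obtains this parallelism from the exponential decay of sensitivity \cite{NA,SAZ}. It solves subproblems on overlapping windows and keeps their interiors \cite{NSAZ,NAK}. Its theory assumes uniform controllability and a uniformly positive reduced Hessian, so its guarantees are set by the worst stage of the horizon. Bhan, Mahoney and Na \cite{BMN} recently proposed adaptive OTD (AOTD), which raises the overlap and the inner accuracy of each window according to its share of the residual. They prove global convergence and a local linear rate, and they observe savings of about $2.5$ in estimated operation counts. Their analysis keeps the uniform assumptions and does not compare the work with that of the best allocation. Three questions remain. How much can adaptivity save? Which property of the problem determines the cost? Does the residual carry enough information to find the right allocation?

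Existing linear solvers do not answer these questions, because the KKT matrix $\Gamma$ is indefinite. Scale it so that $\|\Gamma\|\le1$ and put $\kappa=\|\Gamma^{-1}\|$. The standard bound for Krylov methods is $O(N\kappa\log(1/\eps))$ single-stage products \cite{Gre}, and the dependence on $\kappa$ is optimal when only products with the whole matrix are available \cite{DEM}. Accelerated coordinate and Kaczmarz methods \cite{LS,AQRY} can visit stages at different rates, but the rates are an input. Diagonal scalings can be learned for positive definite matrices, using products with the whole matrix \cite{JLM}.

Two results are closer to ours. For positive definite $\Gamma$, the Gauss--Southwell rule converges in $\tilde O(\|\Gamma^{-1}\|_{\infty\to1})$ updates without tuning \cite{Nut}; its proof rests on a decreasing energy that indefinite systems lack. For general matrices of order $N$ with boundedly many nonzeros per row and column, the coordinate methods of Carmon, Jin, Sidford and Tian \cite{CJST} reach a residual of $\eps$ in the maximum norm in randomized time $\tilde O(N+\min\{\sqrt N R,R^2\})$. Here $R=\|s\|_1/\eps$ and $s$ is a solution. We obtain $\tilde O(N+R)$ deterministically, and with it the Gauss--Southwell rate for indefinite systems.

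\emph{Contributions.}
\begin{enumerate}
\item \emph{Algorithm.} We design a solver in which a stage doubles its gain when its accumulated residual is large, and performs a product only when its value has moved far enough. It needs no partition, overlap, terminal penalty or local tolerance.
\item \emph{Work and parallel time.} Up to logarithms, its work is the sum of the stagewise sensitivities and its parallel time is their maximum (Theorem~\ref{thm:main}). A version without any tuning parameter has work $\tilde O(\|\Gamma^{-1}\|_{\infty\to1})$ (Theorem~\ref{thm:free}).
\item \emph{Optimality.} For every sensitivity profile satisfying a mild growth condition, both bounds are optimal up to logarithms among all randomized matrix-free algorithms (Theorem~\ref{thm:lower}).
\item \emph{Stagewise convergence.} The inexact Newton method built on this solver converges uniformly over the stages (Theorem~\ref{thm:local}). Such a guarantee is proved in \cite{NAK} for exact local solves, whereas \cite{BMN} obtains only a full-horizon Euclidean rate for inexact ones.
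\end{enumerate}

\emph{Paper organization.} Section~\ref{sec:prelim} defines the cost model and sensitivity profiles, and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:global} states the upper and lower bounds. Section~\ref{sec:local} treats the nonlinear iteration, Section~\ref{sec:example} gives an example, and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

\emph{Notation.} We write $[N]=\{0,\dots,N\}$ with $N\ge1$. The norm $\|\cdot\|$ is Euclidean or spectral. For a vector with stage blocks $v_k$, we set $\|v\|_1=\sum_k\|v_k\|$ and $\|v\|_\infty=\max_k\|v_k\|$. Complex vectors carry the real inner product $\ip uv=\operatorname{Re}u^*v$. The symbols $O$, $\Omega$ and $\lesssim$ hide absolute constants, and $\tilde O$ also hides logarithms. Arithmetic is exact.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Newton System and Its Cost}

Let $\mathcal L$ be the Lagrangian of \eqref{eq:ocp}, with multiplier $\lambda_0$ for the initial condition and $\lambda_{k+1}$ for the constraint $x_{k+1}-f_k(x_k,u_k)=0$. Group the variables as $w_k=(x_k;u_k;\lambda_{k+1})$ and $w_N=x_N$, and attach $\lambda_0$ to $w_0$. A Newton or sequential quadratic programming (SQP) step solves
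\begin{equation}\label{eq:newton}
\Gamma s=d,\qquad d=-\nabla\mathcal L(w),
\end{equation}
where $\Gamma$ is $\nabla^2\mathcal L(w)$, possibly with modified stage Hessians $\hat H_k$. This matrix is real, symmetric and block tridiagonal. With $A_k=\nabla_xf_k$ and $B_k=\nabla_uf_k$, its interior diagonal blocks are
\[
\Gamma_{kk}=\begin{pmatrix}\hat H_k&-[A_k\ B_k]^T\\-[A_k\ B_k]&0\end{pmatrix}.
\]
The off-diagonal blocks are known and constant: they couple $\lambda_{k+1}$ to $x_{k+1}$ through an identity.

A \emph{stage product} at $k$ is a multiplication of $\Gamma_{kk}$ by a vector. \emph{Work} is the number of stage products. In one \emph{round}, each stage may perform $O(1)$ products and exchange $O(1)$ vectors with its two neighbors.

\begin{assumption}[Boundedness]\label{ass:bound}
An upper bound $\Upsilon$ on $\|\Gamma\|$ is known. We divide \eqref{eq:newton} by $\Upsilon$, so that $\|\Gamma\|\le1$ from now on.
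\end{assumption}

We seek $\tilde s$ satisfying the stagewise residual condition
\begin{equation}\label{eq:goal}
\|d-\Gamma\tilde s\|_\infty\le\eps\|d\|_\infty,\qquad 0<\eps\le1/2.
\end{equation}

\subsection{Sensitivity Profiles}

For invertible $\Gamma$, the number $\sigma_{jk}=\|(\Gamma^{-1})_{jk}\|$ is the sensitivity of the step at stage $j$ to a perturbation at stage $k$. The following notion assigns a condition number to each stage.

\begin{definition}\label{def:profile}
A vector $\ell\in[1,\infty)^{N+1}$ is a \emph{profile} of $\Gamma$ if
\begin{equation}\label{eq:profile}
\sum_k\|s_k\|^2/\ell_k\ \le\ \sum_k\ell_k\|(\Gamma s)_k\|^2\qquad\text{for all }s.
\end{equation}
With $L=\diag(\ell_k\mathbb I)$, this says that $\|L^{-1/2}\Gamma^{-1}L^{-1/2}\|\le1$.
\end{definition}

\begin{lemma}[Profiles and decay of sensitivity]\label{lem:profile}
Let $\Gamma$ be invertible and satisfy Assumption~\ref{ass:bound}.
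\begin{enumerate}
\item[(a)] Each of the following is a profile: the constant $\kappa=\|\Gamma^{-1}\|$; the total sensitivities $\ell_k=\max\{1,\sum_j\sigma_{jk}\}$; and any $\ell\ge1$ with $\|L^{-1}\Gamma^{-1}\|\le1$.
\item[(b)] Every profile satisfies, for $j\le k$,
\[
\sigma_{jk}\le2\sqrt{\ell_j\ell_k}\,\exp\Big(-\frac15\sum_{i=j}^{k-1}\frac1{\sqrt{\ell_i\ell_{i+1}}}\Big).
\]
\end{enumerate}
\end{lemma}

Part (b) is a Combes--Thomas estimate \cite{CT}. It shows that $\ell_k$ bounds the local decay length, and hence the scale of the overlap needed near stage $k$. Conversely, if $\sigma_{jk}\lesssim e^{-|j-k|/b_k}$ with $b_k\ge1$, then (a) gives a profile with $\ell_k\lesssim b_k$. Part (a) does not require the decay to be exponential or uniform. Its last case consists of the weights for which $\Gamma^2\succeq L^{-2}$, which is the hypothesis under which accelerated coordinate descent on the normal equations \cite{LS,AQRY} would be run with sampling rates $\ell_k$.

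\section{Main Algorithm}\label{sec:alg}

\subsection{One Sweep}

The basic routine is a \emph{sweep} (Algorithm~\ref{alg:sweep}). It takes a right-hand side $d$, a level $e>0$, and a power of two $K$. Its parameters are
\begin{equation}\label{eq:params}
\Lambda=1+\log_2K,\qquad\omega=\lceil C_0\Lambda\rceil,\qquad T=\omega K,\qquad\delta=c_0/\omega,\qquad\eta=1/27,
\end{equation}
where $c_0\le1\le C_0$ are absolute constants fixed in Appendix~\ref{app:sweep}. Stage $k$ holds a complex integrator $v_k$, a published complex vector $p_k$, a gain $a_k$ and a counter $n_k$.

\begin{algorithm}[ht]
\caption{$\textsc{Sweep}(d,e,K)$}\label{alg:sweep}
\begin{algorithmic}[1]
\State Set $v_k^0=p_k^0=0$, $a_k=1$ and $n_k=0$ for all $k$.
\For{$t=0,\dots,T-1$, in parallel over $k$,}
\State $r_k^t\gets d_k-(\Gamma p^t)_k$ \Comment{uses the stored vector $\Gamma_{kk}p_k^t$}
\State $v_k^{t+1}\gets v_k^t+\ii\,\eta\,(a_k/K)\,r_k^t$
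\State \textbf{while} $a_k<K$ and $\|v_k^{t+1}\|>e\,a_k$ \textbf{do} $a_k\gets2a_k$
\State $y_k^{t+1}\gets v_k^{t+1}+\ii\,\eta\,r_k^t$
\If{$\|y_k^{t+1}-p_k^t\|>\delta e\sqrt{n_k+1}$}
\State $p_k^{t+1}\gets y_k^{t+1}$;\ \ $n_k\gets n_k+1$;\ \ compute and store $\Gamma_{kk}p_k^{t+1}$ \Comment{refresh}
\Else
\State $p_k^{t+1}\gets p_k^t$
\EndIf
\EndFor
\State \Return $\bar p=\operatorname{Re}\frac1T\sum_{t=0}^{T-1}p^t$
\end{algorithmic}
\end{algorithm}

A round has three parts.

\noindent\underline{Step 1:} \textbf{Rotation.} Multiplying the residual by $\ii$ makes the iteration circle around the solution, whatever the signs of the eigenvalues of $\Gamma$. The time average then approaches the solution. The extra term in $y_k$ is Popov's optimistic correction \cite{Pop}, and it supplies damping.

\noindent\underline{Step 2:} \textbf{Gain update.} The ratio $v_k/a_k$ accumulates the residual of stage $k$. When it exceeds $e$, the gain doubles and the ratio halves. This plays the role of the residual-share update in \cite{BMN}. Step sizes that grow with the distance traveled also appear in \cite{DoG}.

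\noindent\underline{Step 3:} \textbf{Refresh.} A stage performs products (two real ones) only when it changes $p_k$, and it does so only when $p_k$ is out of date by more than a threshold. This is a send-on-delta rule \cite{Mis,LAG}, here with a threshold that grows as the square root of the number of refreshes.

The analysis depends on how these parts interact. Each doubling removes from a Lyapunov function an amount proportional to the new gain, which bounds the \emph{sum} of the gains. The square-root threshold then bounds the total number of refreshes by the same quantity, while keeping the effect of stale values below the damping.

\subsection{Full Algorithm and Computational Complexity}

The solver restarts from the averaged iterate, as is usual for bilinear problems \cite{AHLL}. The absolute constant $C_2$ is fixed in Appendix~\ref{app:main}.

\begin{algorithm}[ht]
\caption{$\textsc{Solve}(d,\eps,K)$}\label{alg:solve}
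\begin{algorithmic}[1]
\State Set $\tilde s=0$ and $J=\lceil C_2\log(K/\eps)\rceil$.
\For{$j=0,\dots,J-1$}
\State $\tilde s\gets\tilde s+\textsc{Sweep}(d-\Gamma\tilde s,\ 2^{-j}\|d\|_\infty,\ K)$
\EndFor
\State \Return $\tilde s$
\end{algorithmic}
\end{algorithm}

Once $\|d\|_\infty$ is known, Algorithm~\ref{alg:solve} uses no global communication and takes
\begin{equation}\label{eq:rounds}
m=J(T+1)=O\big(K\Lambda\log(K/\eps)\big)
\end{equation}
rounds. Each stage stores $O(1)$ vectors.

Idle rounds need not be executed. Between refreshes at $k-1,k,k+1$ and doublings at $k$, both $r_k^t$ and $a_k$ are constant. Hence $v_k^t$ and $y_k^t$ are affine in $t$, and the next event at $k$ is found by solving two scalar quadratic inequalities. With a priority queue, each event costs $O(n_x+n_u+\log N)$ operations besides its products. A stage doubles fewer than $\Lambda$ times per sweep, so the work bounds below also bound the number of events.

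\section{Global Convergence and Complexity of the Solver}\label{sec:global}

\subsection{Progress of One Sweep}

The central estimate involves the size of a solution but no condition number. The set $W$ is used to localize it; one can always take $W=[N]$.

\begin{lemma}[One sweep]\label{lem:sweep}
Let Assumption~\ref{ass:bound} hold and let $\Gamma s=d$. Let $W\subseteq[N]$ be such that $r_k^t=0$ for all $k\notin W$ and $t<T$ in $\textsc{Sweep}(d,e,K)$. Suppose that $S$ satisfies
\begin{equation}\label{eq:hyp}
|W|\le S,\qquad\sum_{k\in W}\|s_k\|\le Se,\qquad\|d\|_1\le3Se,\qquad\|s\|^2\le KSe^2.
\end{equation}
Then the sweep performs $O(\Lambda^2S)$ stage products, and there are $\rho_k\ge0$ with
\begin{equation}\label{eq:out}
\|(d-\Gamma\bar p)_k\|\le e/4+\rho_k,\qquad\sum_k\rho_k^2\le\frac{Se^2}{16K}.
\end{equation}
\end{lemma}

\subsection{Work and Parallel Time}

Iterating Lemma~\ref{lem:sweep} gives the main result.

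\begin{theorem}[Work is bounded by total sensitivity]\label{thm:main}
Let Assumption~\ref{ass:bound} hold, and let $\ell$ be any profile of $\Gamma$ with $\max_k\ell_k\le K$. For every $d\ne0$, Algorithm~\ref{alg:solve} satisfies \eqref{eq:goal} after the $m$ rounds in \eqref{eq:rounds}. Its total work is
\[
O\Big(\Lambda^2\log(K/\eps)\sum_{k=0}^N\ell_k\Big).
\]
The work done in any interval $I$ of stages obeys the same bound with the sum restricted to the stages within distance $2m$ of $I$.
\end{theorem}

The algorithm does not depend on $\ell$, so the bound holds for all profiles below $K$ at once. An overestimate of $K$ lengthens the parallel time but affects the work only through logarithms. Neither the constants nor the logarithms involve $N$, $n_x$ or $n_u$.

\begin{remark}[Relation to OTD]
A processor that owns an interval can reproduce the output there without communication. It takes an overlap of $m$ stages on each side and drops one stage per side after each round. The last assertion of the theorem bounds its work. No boundary condition is imposed, and the truncated KKT matrix need not be invertible.
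\end{remark}

The parameter $K$ can be removed by doubling. Put $\chi=\|\Gamma^{-1}\|_{\infty\to1}$, the largest total change in the step caused by perturbations of size at most one at each stage.

\begin{theorem}[Parameter-free bounds]\label{thm:free}
Under Assumption~\ref{ass:bound}, deterministic algorithms that are given only $d$ and the tolerance achieve the following.
\begin{enumerate}
\item[(a)] If $\Gamma s=d$ for some $s$, with $\Gamma$ possibly singular, then $\|d-\Gamma\tilde s\|_\infty\le e/2$ is reached with work $O(S\log^2S)$, where $S=N+1+\|s\|_1/e$.
\item[(b)] If $\Gamma$ is invertible, then \eqref{eq:goal} is reached with work $O(\chi\log^2(2\chi)\log(1/\eps))$. Moreover, $\chi\le\sum_k\ell_k$ for every profile $\ell$. In particular $\chi\le(N+1)\kappa$.
\end{enumerate}
\end{theorem}

\begin{remark}[General sparse systems]
The proofs of Lemma~\ref{lem:sweep} and Theorem~\ref{thm:free} use the chain structure only through the number three of nonzero blocks per row. With $\Delta\ge3$ such blocks, they hold with $\eta=(3\Delta)^{-3/2}$, with $\|d\|_1\le\Delta Se$ in \eqref{eq:hyp}, and with constants depending on $\Delta$; a refresh then multiplies by one block column. This covers graph-structured problems \cite{SAZ} of bounded degree. A nonsymmetric $M$ is handled through $\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$. With scalar blocks, this gives the running time $\tilde O(\|M\|\,\|M^{-1}\|_{\infty\to1})$ stated in the abstract.
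\end{remark}

\subsection{Optimality}

Consider any randomized algorithm that accesses $\Gamma$ through stage products. It may choose its vectors freely and perform unlimited other computation. This includes OTD with any partition, overlaps and tolerances, and with any matrix-free Krylov or sketching method as its local solver.

\begin{theorem}[Lower bound at every stage]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\ell_N=1$ and $1\le\ell_k\le2\ell_{k+1}$ for $k<N$, and let $\eps\le c/\max_k\ell_k^2$. There is a distribution over convex linear-quadratic OCPs, each with a unique minimizer and with $C\ell$ as a profile, on which every algorithm has probability at most $1/100$ of both satisfying \eqref{eq:goal} and using fewer than $\frac18\ell_k\ln(1/\eps)$ products at some stage $k<N$.
\end{theorem}

For such $\ell$ and $\eps$, and $K$ of order $\max_k\ell_k$, Algorithm~\ref{alg:solve} is therefore optimal within $O(\Lambda^2)$ in work and $O(\Lambda)$ in rounds. The growth condition is mild: replacing $\ell_k$ by $\max_{j\le k}2^{j-k}\ell_j$ enforces it, keeps the maximum, and at most doubles the sum. Only the terminal value $\ell_N=1$ is a real restriction.

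The theorem also measures what adaptivity saves. A method that performs equally many products at all stages needs $\Omega(N\max_k\ell_k\log(1/\eps))$ of them. The gain is thus, up to logarithms, the ratio of the maximum of $\ell$ to its mean, which can be of order $N$. For a single matrix, the bound $\Omega(\kappa\log(1/\eps))$ is due to Derezi\'nski, Epperly and Meyer \cite{DEM}. Our proof uses the conditioning of a Haar matrix on its queries, which they employ for one-sided algorithms.

\section{Stagewise Local Convergence}\label{sec:local}

We return to the nonlinear problem. The global analysis in \cite{BMN} uses the inner solver only through its finite termination and a Euclidean residual test. Since $\|r\|\le\sqrt{N+1}\,\|r\|_\infty$, Theorem~\ref{thm:free} meets that test. Our solver can therefore replace the accuracy loop of AOTD, and \cite[Theorem~1]{BMN} continues to hold under the assumptions made there. Near a solution, the stagewise form of \eqref{eq:goal} gives more.

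\begin{assumption}[Local regularity]\label{ass:local}
The point $w^*$ satisfies $\nabla\mathcal L(w^*)=0$, and $\Gamma(w)=\nabla^2\mathcal L(w)/\Upsilon$ is invertible at $w^*$. On the ball $\|w-w^*\|_\infty\le R_0$ we have $\|\Gamma(w)\|\le1$, and each block $\Gamma_{kk}$ is $\Upsilon_L$-Lipschitz in $w_k$.
\end{assumption}

Let $\ell^*$ be the total sensitivities of $\Gamma(w^*)$ from Lemma~\ref{lem:profile}(a), and let $\kappa_*=\max_k\ell_k^*$.

\begin{theorem}[Stagewise convergence with inexact solves]\label{thm:local}
Let Assumption~\ref{ass:local} hold and let $K\ge2\kappa_*$. Let $w^{\tau+1}=w^\tau+\tilde s^\tau$, where $\tilde s^\tau$ is computed by Algorithm~\ref{alg:solve} with tolerance $\eps^\tau\le1/(12K)$. Write $e^\tau=\|w^\tau-w^*\|_\infty$. If $e^0\le\min\{R_0,1/(4\kappa_*\Upsilon_L)\}$, then for all $\tau$,
\[
e^{\tau+1}\le\kappa_*\Upsilon_L(e^\tau)^2+6\kappa_*\eps^\tau e^\tau\le e^\tau/2,
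\]
and iteration $\tau$ has work $O(\Lambda^2\log(K/\eps^\tau)\sum_k\ell_k^*)$.
\end{theorem}

Under uniform controllability and a uniformly positive reduced Hessian, $\|\Gamma(w^*)^{-1}\|$ is bounded independently of $N$ \cite{NAK}. By Lemma~\ref{lem:profile}, so is $\kappa_*$. The radius, the rate, the rounds per iteration and the average work per stage are then all independent of the horizon. Taking $\eps^\tau=O(\|\nabla\mathcal L(w^\tau)\|_\infty)$ gives a stagewise quadratic rate.

\section{Illustration: Actuator Outages}\label{sec:example}

Let the stage Hessians be identities and let $\|A_k\|\le1$. Let $B_k=\mathbb I$ except during outages, when $B_k=0$. Write $o_k$ for the length of the outage containing $k$, with $o_k=0$ at actuated stages. We check that a constant multiple of $\ell_k=(1+o_k)^2$ is a profile.

Let $G$ be the constraint Jacobian and $z$ the primal variables. Follow the adjoint recursion from $\lambda_{k+1}$ to the next actuated stage, or to the final time. This bounds $\|\lambda_{k+1}\|$ by the sum of the norms of at most $o_k+1$ blocks of $G^T\lambda$, all belonging to the outage or to the stage after it. The multiplier $\lambda_0$ needs one more block. By Cauchy--Schwarz, $\|L^{-1/2}\lambda\|\lesssim\|G^T\lambda\|$. If $z+G^T\lambda=d'$ and $Gz=d''$, then
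\[
\|G^T\lambda\|^2=\ip{G^T\lambda}{d'}-\ip\lambda{d''}\lesssim\|G^T\lambda\|\big(\|d'\|+\|L^{1/2}d''\|\big).
\]
This bounds both $\|z\|$ and $\|L^{-1/2}\lambda\|$, which gives \eqref{eq:profile} up to a constant.

A Newton step therefore has work $\tilde O(N+\sum o^3)$, where the sum runs over the outage lengths $o$. For independent, identically distributed lengths with a finite third moment, this is $\tilde O(N)$ almost surely. If their distribution is unbounded, the controllability window required by the uniform theory grows without bound as outages accumulate.

\section{Conclusion}\label{sec:concl}

Up to logarithms, the worst-case matrix-free cost of a Newton step with a given sensitivity profile is the sum of the profile, and its parallel time is the maximum. A deterministic rule driven by local residuals attains both without knowing the profile.

The results have limits. Profiles depend on the scaling of the variables, so any stagewise preconditioner should be applied first. The lower bound is a worst case over problems with a given profile and needs a large state dimension. For small dimensions a direct factorization is cheaper, and definiteness or clustered spectra can make Krylov methods faster than their standard bound. We have not optimized the constants or tested the method numerically, and we give no bound on the number of outer iterations far from a solution.

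\appendix

\section{Proofs in Sections \ref{sec:prelim} and \ref{sec:global}}

\subsection{Proof of Lemma \ref{lem:profile}}

\begin{proof}
(a) The constant case is immediate, and $\kappa\ge1$ because $\|\Gamma\|\le1$. For the total sensitivities, let $\Gamma s=d$. Since $\sigma_{jk}=\sigma_{kj}$, Cauchy--Schwarz gives $\|s_j\|^2\le\ell_j\sum_k\sigma_{jk}\|d_k\|^2$. Divide by $\ell_j$ and sum over $j$. In the last case, the symmetric matrix $L^{-1/2}\Gamma^{-1}L^{-1/2}$ is similar to $L^{-1}\Gamma^{-1}$, so its norm is at most $\|L^{-1}\Gamma^{-1}\|$.

(b) Let $M=L^{1/2}\Gamma L^{1/2}$, so that $\|M^{-1}\|\le1$. Let $\phi_k=\frac15\sum_{i<k}(\ell_i\ell_{i+1})^{-1/2}$ and $F=\diag(\exp(\phi_k)\mathbb I)$. The matrix $FMF^{-1}-M$ has only two nonzero block diagonals. Their blocks have norm at most $\sqrt{\ell_i\ell_{i+1}}\,(\exp(\phi_{i+1}-\phi_i)-1)\le1/4$. Hence $\|FMF^{-1}-M\|\le1/2$ and $\|FM^{-1}F^{-1}\|\le2$. The $(k,j)$ block gives the claim.
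\end{proof}

\subsection{Proof of Lemma \ref{lem:sweep}}\label{app:sweep}

\begin{proof}
By scaling, take $e=1$. Outside $W$ the vectors $v_k,y_k,p_k$ stay zero, and all sums over $k$ below run over $W$. Until the constants are chosen in Step 4, $\lesssim$ hides no dependence on $c_0$ or $C_0$.

Let $a_k^t$ be the gain at the start of round $t$, let $n_k$ be the final counter, and let $n=\sum_kn_k$. Put $q^t=\ii r^t$, $q^{-1}=0$, $y^0=0$ and $\xi^t=p^t-y^t$. Then
\begin{equation}\label{eq:dyn}
v_k^{t+1}=v_k^t+\frac{\eta a_k^t}Kq_k^t,\qquad y^t=v^t+\eta q^{t-1},\qquad\|\xi_k^t\|\le\delta\sqrt{n_k+1}.
\end{equation}
With all sums over $t$ running from $0$ to $T-1$, define
\[
D_k=\frac1K\sum_t\|q_k^t\|^2,\qquad E_k=a_k^T+\frac{\|v_k^T\|^2}{a_k^T}+D_k,\qquad E=\sum_kE_k,\qquad\theta=\frac\eta K\sum_tq^t.
\]
Also put $\Phi^2=\sum_t\|q^t\|^2=K\sum_kD_k$ and $\Xi^2=\sum_t\|\xi^t\|^2$. We bound $n$, $\Xi$ and $\theta$ in terms of $E$, and then bound $E$.

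\emph{Step 1 (number of refreshes).} Let $V_k=\sum_t\|p_k^{t+1}-p_k^t\|$. The $j$th refresh moves $p_k$ by more than $\delta\sqrt j$, so $V_k\ge\frac23\delta n_k^{3/2}$.

The successive values of $p_k$ form a subsequence of $(y_k^t)$. Hence $V_k$ is at most the total variation of $y_k$, which we bound using \eqref{eq:dyn}. Gains never decrease, so Cauchy--Schwarz gives
\[
\sum_t\|v_k^{t+1}-v_k^t\|\le\frac{a_k^T}K\sqrt{T\cdot KD_k}=a_k^T\sqrt{\omega D_k}\le\sqrt\omega\,E_k^{3/2}.
\]
Every block of $\Gamma$ has norm at most one, so $\sum_t\|q_k^t-q_k^{t-1}\|\le\|d_k\|+V_{k-1}+V_k+V_{k+1}$, with $V_j=0$ for $j\notin W$. Therefore
\[
V_k\le\sqrt\omega\,E_k^{3/2}+\|d_k\|+\eta(V_{k-1}+V_k+V_{k+1}).
\]
Raise this to the power $2/3$, use subadditivity, and sum over $k$. We have $3\eta^{2/3}=1/3$ and $\sum_k\|d_k\|^{2/3}\le|W|+\|d\|_1\le4S$. Thus $\sum_kV_k^{2/3}\lesssim\omega^{1/3}E+S$. Since $\delta=c_0/\omega$, we obtain
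\begin{equation}\label{eq:count}
n\lesssim c_0^{-2/3}\omega(E+S),\qquad\frac{\Xi^2}K\le\omega\delta^2(n+|W|)\lesssim c_0^{4/3}(E+S).
\end{equation}

\emph{Step 2 (accumulated residual).} Summation by parts in \eqref{eq:dyn} gives
\[
\theta_k=\sum_t\frac{v_k^{t+1}-v_k^t}{a_k^t}=\frac{v_k^T}{a_k^T}+\sum_tv_k^{t+1}\Big(\frac1{a_k^t}-\frac1{a_k^{t+1}}\Big).
\]
The gain changes in at most $\Lambda-1$ rounds. In such a round $a_k^t<K$, so the doubling rule ensures $\|v_k^t\|\le a_k^t$. Hence $\|v_k^{t+1}\|/a_k^t\le1+\|q_k^t\|/K$. By Cauchy--Schwarz, the last sum has norm at most $\Lambda-1+\sqrt{(\Lambda-1)D_k/K}$.

At the end, either $\|v_k^T\|\le a_k^T$ or $a_k^T=K$. In both cases $\|v_k^T\|/a_k^T\le1+\sqrt{\|v_k^T\|^2/(a_k^TK)}$. Adding the two bounds and using Cauchy--Schwarz again,
\begin{equation}\label{eq:theta}
\|\theta_k\|\le\Lambda+\sqrt{\Lambda E_k/K}.
\end{equation}
Since $\theta$ vanishes outside $W$, \eqref{eq:hyp} now implies
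\begin{equation}\label{eq:thetas}
|\ip\theta s|\le\Lambda S+\sqrt{\Lambda SE}.
\end{equation}

\emph{Step 3 (energy).} Consider
\[
\mathcal E=\sum_k\sum_t\frac{\|v_k^{t+1}\|^2-\|v_k^t\|^2}{2a_k^t}
=\frac12\sum_k\Big[\frac{\|v_k^T\|^2}{a_k^T}+\sum_t\|v_k^{t+1}\|^2\Big(\frac1{a_k^t}-\frac1{a_k^{t+1}}\Big)\Big].
\]
If the gain changes in round $t$, its last doubling shows that $\|v_k^{t+1}\|>a_k^{t+1}/2$. The corresponding term of the inner sum is then at least $(a_k^{t+1}-a_k^t)/4$. Hence
\begin{equation}\label{eq:Elow}
\mathcal E\ge\frac18\sum_k\Big(\frac{\|v_k^T\|^2}{a_k^T}+a_k^T-1\Big).
\end{equation}

For an upper bound, expand the squares and use $a_k^t\le K$:
\[
\mathcal E\le\frac\eta K\sum_t\Big(\ip{q^t}{v^t}+\frac\eta2\|q^t\|^2\Big).
\]
We have $q^t=\ii\Gamma(s-p^t)$ with $\Gamma$ real symmetric, so $\ip{q^t}{p^t}=\ip{q^t}s$. Substituting $v^t=p^t-\xi^t-\eta q^{t-1}$ gives
\begin{equation}\label{eq:Eup}
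\mathcal E\le\ip\theta s+\frac\eta K\Big(\Phi\,\Xi-\frac\eta2\Phi^2+\eta\sum_t\ip{q^t}{q^t-q^{t-1}}\Big).
\end{equation}
For $t\ge1$, \eqref{eq:dyn} and $\|\Gamma\|\le1$ yield
\[
\|q^t-q^{t-1}\|\le\|p^t-p^{t-1}\|\le2\eta\|q^{t-1}\|+\eta\|q^{t-2}\|+\|\xi^t\|+\|\xi^{t-1}\|,
\]
while $\|q^0-q^{-1}\|=\|d\|$. The last sum in \eqref{eq:Eup} is thus at most $\Phi(\|d\|+3\eta\Phi+2\Xi)$. Since $\frac12-3\eta>\frac14$, Young's inequality bounds the bracket in \eqref{eq:Eup} by $-\frac\eta4\Phi^2+O(\|d\|^2+\Xi^2)$. Combine this with \eqref{eq:Elow}, and use $|W|\le S$ and $\|d\|^2\le\|s\|^2\le KS$. We get
\begin{equation}\label{eq:E}
E\lesssim|\ip\theta s|+S+\Xi^2/K.
\end{equation}

\emph{Step 4 (choice of constants).} By \eqref{eq:count}, \eqref{eq:thetas} and \eqref{eq:E},
\[
E\lesssim\Lambda S+\sqrt{\Lambda SE}+c_0^{4/3}E.
\]
Fix $c_0$ small enough to absorb the last term. Then $E\le C_1\Lambda S$ for an absolute $C_1\ge1$ that does not depend on $C_0$.

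Now $\theta=\ii\eta\omega\cdot\frac1T\sum_tr^t$, and $d-\Gamma\bar p$ is the real part of $\frac1T\sum_tr^t$. So \eqref{eq:theta} gives
\[
\|(d-\Gamma\bar p)_k\|\le\frac1{\eta C_0}+\rho_k,\qquad\rho_k=\frac{\sqrt{\Lambda E_k/K}}{\eta\omega},\qquad\sum_k\rho_k^2\le\frac{C_1S}{\eta^2C_0^2K},
\]
with $\rho_k=0$ outside $W$. Taking $C_0=4\sqrt{C_1}/\eta$ proves \eqref{eq:out}. Finally, \eqref{eq:count} gives $n=O(\Lambda^2S)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Put $e_j=2^{-j}\|d\|_\infty$ and fix an interval $I$. Let $d'$ agree with $d$ within distance $m$ of $I$ and vanish elsewhere. Run the algorithm on $d'$ with the same levels $e_j$. Information moves at most one stage per round. Hence this run coincides with the original one on $I$, including the final residual. For the same reason, all its residuals vanish outside the set $W$ of stages within distance $2m$ of $I$.

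Let $S=\sum_{k\in W}\ell_k\ge|W|$, and let $d^{(j)}$ be the residual of this run after $j$ sweeps. We claim that
\begin{equation}\label{eq:inv}
\|L^{1/2}d^{(j)}\|\le e_j\sqrt S.
\end{equation}
This holds for $j=0$. Assume it for some $j<J$ and let $s=\Gamma^{-1}d^{(j)}$. By \eqref{eq:profile}, $\|L^{-1/2}s\|\le e_j\sqrt S$. Cauchy--Schwarz and $1\le\ell_k\le K$ then give
\[
\sum_{k\in W}\|s_k\|\le Se_j,\qquad\|d^{(j)}\|_1\le Se_j,\qquad\|s\|^2\le KSe_j^2.
\]
So Lemma~\ref{lem:sweep} applies. The sweep has work $O(\Lambda^2S)$, and
\[
\|L^{1/2}d^{(j+1)}\|\le\frac{e_j}4\sqrt S+\Big(K\sum_k\rho_k^2\Big)^{1/2}\le\frac{e_j}2\sqrt S.
\]
This proves \eqref{eq:inv}. Forming the residual between sweeps costs one product per stage, so the work in $I$ is $O(J\Lambda^2S)$. The choice $I=[N]$ gives the total.

Finally take $I=\{k\}$. Then $S\le(4m+1)K$, and the final residual at $k$ is at most $2^{-J}\sqrt{(4m+1)K}\,\|d\|_\infty$. Since $m\lesssim JK^2$, this is at most $\eps\|d\|_\infty$ when $C_2$ is a sufficiently large absolute constant.
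\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}

\begin{proof}
(a) Run $\textsc{Sweep}(d,e,K)$ for successive powers of two $K\ge N+1$. Abort a sweep if its work exceeds the bound of Lemma~\ref{lem:sweep} with $K$ in place of $S$. After a completed sweep, compute the residual and stop if its maximum norm is at most $e/2$.

Suppose $K\ge N+1+\|s\|_1/e$. Since $\|d\|_1\le3\|s\|_1$ and $\|s\|\le\|s\|_1$, condition \eqref{eq:hyp} holds with $W=[N]$ and $K$ in place of $S$. The sweep is then not aborted, and \eqref{eq:out} gives $\rho_k\le e/4$, so the procedure stops. The costs of the trials grow geometrically, which gives the bound.

(b) Apply (a) to the current residual $r$ with $e=\|r\|_\infty$, and repeat $\lceil\log_2(1/\eps)\rceil$ times. In each call $\|\Gamma^{-1}r\|_1/e\le\chi$. Taking a vector $r$ whose blocks all have norm one shows that $N+1=\|r\|_1\le3\chi$. So $S\le4\chi$ in every call. For the last claim, \eqref{eq:profile} and Cauchy--Schwarz give
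\[
\|\Gamma^{-1}r\|_1\le\Big(\sum_k\ell_k\Big)^{1/2}\|L^{1/2}r\|\le\|r\|_\infty\sum_k\ell_k.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We first show that a few products cannot predict a high power of a random rotation. Below, $o(1)$ denotes convergence to zero in probability as $n\to\infty$, uniformly over algorithms, with all other parameters fixed.

\begin{lemma}\label{lem:haar}
Let $U$ be Haar distributed on the orthogonal group of $\mathbb R^n$ and let $b$ be a fixed unit vector. Suppose an algorithm makes fewer than $h$ adaptive products with $U$ or $U^T$ and returns $u$ with $\|u\|\le1$. Then $\ip u{U^hb}=o(1)$.
\end{lemma}

\begin{proof}
Condition on the internal randomness of the algorithm. At any time, the answers determine $U$ on a subspace $\mathcal D$. By invariance of the Haar measure, $U$ is conditionally a Haar isometry from $\mathcal D^\perp$ onto $(U\mathcal D)^\perp$. Let $Z=UP_{\mathcal D}$, where $P_{\mathcal D}$ is the orthogonal projector.

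An informative product with $U$ replaces $Z$ by $Z'=Z+yv^T$. Here $v\perp\mathcal D$ is a unit vector, and the \emph{fresh} vector $y=Uv$ is conditionally uniform on the unit sphere of $(U\mathcal D)^\perp$. The projection of $y$ on any previously determined subspace of bounded dimension has expected squared norm of order at most $1/n$, and so is $o(1)$. In particular $\|Z'y\|=\|P_{\mathcal D+\mathbb Rv}\,y\|=o(1)$. Thus $Z'Z'=Z'Z+o(1)$ in norm, and by induction $(Z')^{j+1}=Z'Z^j+o(1)$.

It follows that $\|Z^j\|=o(1)$ implies $\|(Z')^{j+1}\|=o(1)$. The same holds for a product with $U^T$, by transposition. Initially $Z=0$, so the final $Z$ satisfies $\|Z^h\|=o(1)$.

Keep the final $\mathcal D$, $Z$ and $u$, and make $h$ further products with $U$, at $b,Ub,\dots,U^{h-1}b$. For $i<h$, the vector $(U-Z)U^ib=UP_{\mathcal D^\perp}U^ib$ has norm at most one and lies in the span of the at most $h$ orthonormal fresh vectors so produced. Each of these has inner product $o(1)$ with each previously determined vector $(Z^T)^ju$. Therefore
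\[
\ip u{U^hb}=\ip u{Z^hb}+\sum_{j=0}^{h-1}\ip{(Z^T)^ju}{(U-Z)U^{h-1-j}b}=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1 (the instance).} The control lies in $\mathbb R^n$. The state consists of $N$ components in $\mathbb R^n$, indexed by $k<N$. Take independent Haar matrices $U_k$ and a fixed unit vector $b$, and put
\[
\gamma_k=1-\frac1{2\ell_k},\qquad X_k=\mathbb I-\gamma_kU_k,\qquad\text{so that}\quad\|X_k^{-1}\|\le2\ell_k.
\]
Component $k$ of the state obeys
\[
x_j=0\quad(j\le k),\qquad x_{k+1}=X_ku_k-b,\qquad x_{j+1}=4x_j\quad(j>k).
\]
The cost is $\frac12\|x_N\|^2$, summed over the components. The unique minimizer has $u_k=X_k^{-1}b$. We consider the Newton system at $w=0$, for which $\|d\|_\infty=1$. Its matrix has norm at most $8$, so the scaling in Assumption~\ref{ass:bound} changes only absolute constants.

\emph{Step 2 (the profile).} The system is a direct sum over components. In component $k$, the variables $x_j$ and $\lambda_j$ with $j\le k$ are read off directly from the right-hand side. The remaining equations prescribe
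\[
X_k^T\lambda_{k+1},\qquad\lambda_j-4\lambda_{j+1},\qquad x_N+\lambda_N,\qquad x_{j+1}-4x_j,\qquad x_{k+1}-X_ku_k,
\]
for $k<j<N$. They are solved by substitution in the order $\lambda_{k+1},\dots,\lambda_N,x_N,\dots,x_{k+1},u_k$. Each move to an adjacent time divides by $4$, and an inverse of $X_k$ or $X_k^T$ enters only in the first and last steps.

Hence the $(i,j)$ block of the inverse in this component has norm $O(4^{-|i-j|})$, with two exceptions. If $\min\{i,j\}=k$, the bound is $O(\ell_k4^{-|i-j|})$. If $i=j=k$, there is a further term $O(\ell_k^216^{k-N})$, which is $O(1)$ because $\ell_k\le2^{N-k}$. Since $\ell_k\le2^{j-k}\ell_j$ for $j\ge k$, in all cases
\[
\sigma_{ij}\lesssim2^{-|i-j|}\sqrt{\ell_i\ell_j}.
\]
Summing over block diagonals gives $\|L^{-1/2}\Gamma^{-1}L^{-1/2}\|\lesssim1$, so $C\ell$ is a profile. The same bounds show that any output satisfying \eqref{eq:goal} has
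\begin{equation}\label{eq:close}
\|u_k-X_k^{-1}b\|\le C'\ell_k\eps\le\sqrt\eps,
\end{equation}
where $C'$ is absolute and $c$ is chosen small enough.

\emph{Step 3 (the number of products).} Fix $k$ and reveal all $U_j$ with $j\ne k$. Only products at stage $k$ involve $U_k$, and each amounts to one product with $U_k$ and one with $U_k^T$. Let $h=\lceil\frac14\ell_k\ln(1/\eps)\rceil$. An execution with fewer than $\frac18\ell_k\ln(1/\eps)$ products at stage $k$ makes fewer than $h$ products with $U_k$ or $U_k^T$.

Stop the algorithm if it is about to exceed this budget. Set $u_k=0$ if it is stopped, or if $\|u_k\|>3\ell_k$, which \eqref{eq:close} excludes on success. Lemma~\ref{lem:haar} gives $\ip{u_k}{U_k^hb}=o(1)$. Applied with no products and $u=b$, it also gives $\ip b{U_k^jb}=o(1)$ for each fixed $j\ge1$. Therefore
\[
\ip{X_k^{-1}b}{U_k^hb}=\sum_{j\ge0}\gamma_k^j\ip{U_k^jb}{U_k^hb}=\gamma_k^h+o(1).
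\]
For small $c$ we have $\gamma_k^h\ge\exp(-h/\ell_k)\ge\eps^{1/4}/3>\sqrt\eps$. So the probability that \eqref{eq:close} holds within the budget tends to zero. A union bound over $k<N$, with $n$ large enough, completes the proof.
\end{proof}

\section{Proofs in Section \ref{sec:local}}

\subsection{Proof of Theorem \ref{thm:local}}

\begin{proof}
We apply the inexact Newton argument of \cite{DES} in the stagewise maximum norm. Suppose $e^\tau\le\min\{R_0,1/(4\kappa_*\Upsilon_L)\}$. Write $\Gamma=\Gamma(w^\tau)$, $\Gamma^*=\Gamma(w^*)$ and $L=\diag(\ell_k^*\mathbb I)$.

The difference $\Gamma-\Gamma^*$ is block diagonal, with blocks of norm at most $1/(4\kappa_*)$. Since $\|(\Gamma^*)^{-1}\|_{\infty\to\infty}\le\kappa_*$, a Neumann series gives $\|\Gamma^{-1}\|_{\infty\to\infty}\le2\kappa_*$. Also $\|L^{1/2}(\Gamma-\Gamma^*)L^{1/2}\|\le1/4$, while the singular values of $L^{1/2}\Gamma^*L^{1/2}$ are at least one. Hence $2\ell^*$ is a profile of $\Gamma$, with maximum at most $K$. Theorem~\ref{thm:main} gives the work bound and \eqref{eq:goal}.

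The right-hand side is
\[
d=-\int_0^1\Gamma\big(w^*+\alpha(w^\tau-w^*)\big)(w^\tau-w^*)\,\mathrm d\alpha.
\]
Each block row has three blocks of norm at most one, so $\|d\|_\infty\le3e^\tau$. The Lipschitz bound gives $\|\Gamma(w^\tau-w^*)+d\|_\infty\le\frac12\Upsilon_L(e^\tau)^2$. With $r=d-\Gamma\tilde s^\tau$, we have
\[
w^{\tau+1}-w^*=\Gamma^{-1}\big(\Gamma(w^\tau-w^*)+d-r\big).
\]
Thus $e^{\tau+1}\le\kappa_*\Upsilon_L(e^\tau)^2+6\kappa_*\eps^\tau e^\tau$. Each of the two terms is at most $e^\tau/4$, and induction on $\tau$ completes the proof.
\end{proof}

\end{document}
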